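# Memory, Clock Spread and Speed in Node-Asynchronous Optimization: A Square-Root Lower Bound for Fixed-Coefficient Proximal Schemes, Sharp on Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAPD algorithm of Bianchi, Hachem and Iutzeler converges whatever the wake-up probabilities of the agents, but each agent stores one vector per neighbor. We study the cost of giving up this memory. We consider schemes with constant coefficients in which the waking agent calls its proximity operator once and rewrites only its own variables. Suppose that such a scheme converges almost surely, with bounded first moments, whenever the wake-up probabilities are within a factor $R$ of each other. If some separator of the graph holds too few vectors, then its relaxation time is at least of order $\sqrt R$, even for identical scalar quadratic costs and probabilities within a factor 2. A new algorithm attains this order on stars, with three vectors at the center and one per leaf. On every connected graph it attains the order $R^{1/2+1/(8J-2)}$ with at most $J+3$ vectors per agent. The constants depend on the number of agents and on the memory, but not on $R$.

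## I. Introduction

Let $\mathcal X$ be a Euclidean space, and let $N$ agents sit at the vertices of a graph. Agent $n$ knows a convex function $g_n$, and the network has to solve

$$\min_{x\in\mathcal X}\ \sum_{n=1}^N g_n(x). \tag{1}$$

The Distributed Asynchronous Primal Dual algorithm (DAPD) of [1] does so with proximal steps of constant size. It is asynchronous at the node level: one agent wakes up, reads its neighbors' variables and rewrites its own. One tuning works for all positive wake-up probabilities. In exchange, an agent of degree $d_n$ stores and publishes $d_n+1$ vectors.

One may hope to remove the dependence on the degree by asking for less, namely convergence when the fastest clock is at most $R$ times faster than the slowest. We show that this is possible, and that it has an unavoidable cost in speed.

1. We prove a lower bound for all constant-coefficient schemes with one proximal call per wake-up. If the agents of a separator hold too few vectors, tolerating the ratio $R$ forces a relaxation time of order at least $\sqrt R$. The loss is incurred even when the actual clocks are within a factor 2. We assume convergence and bounded first moments, but no averagedness, Lyapunov function or uniqueness of the fixed point.

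2. We construct a scheme with three vectors at the center of a star and one at each leaf. It solves Problem (1) for all clocks within the ratio $R$. On smooth strongly convex problems, its relaxation time is $O(\sqrt R)$ periods of the slowest clock. The lower bound is therefore sharp.

3. On any connected graph, the same construction gives $O(R^{1/2+1/(8J-2)})$ with at most $J+3$ vectors per agent, for every integer $J\ge1$.

The closest lower bounds concern synchronous resolvent splittings. Ryu [2] introduced the model, and Malitsky and Tam [3] proved that $N-1$ stored vectors are necessary and sufficient in total. Extensions appear in [4], and constructions on trees in [5]. These results count vectors and involve neither clocks nor speed. The recent Goal-PD method [6] keeps two variables per node in a pairwise gossip model, whereas here each agent acts alone. Convergence under random block updates comes from [7], [8], [1]. We know of no published trade-off between memory, clock ratio and speed.

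Several of our tools are borrowed. The description of fixed points follows [2], [3]. Lemma 1 is a Newton polygon argument that plays the part of Bode's gain–phase relation [9]. The upper bound uses a Zames–Falb multiplier [10], a device applied to optimization algorithms in [11]. Its geometrically spaced filters are inspired by [12].

Section II sets up the model. Section III states the lower bound, and Section IV presents the algorithm. The proofs are in the Appendix.

## II. Node-Asynchronous Schemes

### A. Problem statement

The graph $G$ has vertex set $V=\{1,\dots,N\}$, with $N\ge2$, and is undirected and connected. We write $|\cdot|$ for Euclidean norms.

**Assumption 1.** The functions $g_n$ are proper, lower semicontinuous and convex. The minimum in (1) is attained, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\neq\emptyset$.

One agent $\xi^k$ wakes up at time $k$. The $\xi^k$ are i.i.d. with a law $p$ whose entries are positive. The *spread* of a positive vector is the ratio of its largest entry to its smallest.

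### B. Schemes, tolerance and relaxation time

Agent $n$ owns $z_n\in\mathcal X^{m_n}$. We call $(m_n)$ the *memory profile* and set $M=\sum_n m_n$. When Agent $n$ wakes up, it performs

$$x_n(z)=\operatorname{prox}_{\gamma_ng_n}(A_nz),\qquad z_n\leftarrow z_n+\Lambda_nz+B_nx_n(z), \tag{2}$$

and the other blocks stay unchanged. Here $\gamma_n>0$, $A_n\in\mathbb R^{1\times M}$, $\Lambda_n\in\mathbb R^{m_n\times M}$ and $B_n\in\mathbb R^{m_n\times1}$. The matrices $A_n$ and $\Lambda_n$ involve only the blocks of $n$ and its neighbors. A *scheme* is a choice of these coefficients, independent of $\mathcal X$ and of the costs.

A scheme is *$R$-tolerant* if, for every law of spread at most $R$, every problem satisfying Assumption 1 and every initial state:

- $z^k$ converges almost surely to a point at which all the $x_n$ equal one minimizer of (1);
- $\sup_k\mathbb E|z^k|<\infty$.

For a problem with a unique minimizer $x^\star$, the *relaxation time* $\tau(p)\in[0,\infty]$ is the least number such that

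$$\limsup_k\big(\mathbb E|x_n(z^k)-x^\star|\big)^{1/k}\le e^{-1/\tau(p)}\quad\text{for all }n\text{ and }z^0.$$

It concerns the estimates only, so a slow variable that never affects them is not counted.

The *unit problem* is $\mathcal X=\mathbb R$ with $g_n(x)=x^2/2$ for all $n$. We denote by $\bar\tau$ the supremum of its relaxation times over the laws of spread at most 2.

### C. The case of DAPD

Without its differentiable terms, DAPD has the form (2) with $m_n=d_n+1$. By [1, Theorems 3 and 5] and the supermartingale inequality that proves them, one choice of coefficients is $R$-tolerant for all $R$. On the unit problem, DAPD is linear, and the same inequality contracts the mean squared distance to the fixed points. Thus $\bar\tau$ is finite and independent of $R$.

## III. A Lower Bound

### A. Deficient memory

Let $\operatorname{comp}(G-T)$ be the number of connected components left after deleting $T\subset V$. A profile is *deficient* if, for some $T$,

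$$\sum_{n\in T}(m_n-1)<\operatorname{comp}(G-T)-1. \tag{3}$$

On a tree, this holds as soon as one agent stores fewer vectors than it has neighbors.

**Theorem 1.** *There are $c>0$ and $R_0$, depending only on $N$ and $M$, such that for $R\ge R_0$ every $R$-tolerant scheme with a deficient profile satisfies*

$$\bar\tau\ge c\sqrt R .$$

The proof is in Appendix B.

**Remark 1.** The theorem also covers schemes that call gradients of additional smooth costs, as DAPD does, since those costs may be zero. It does not cover agents that estimate the clock rates and adapt their coefficients, or that rewrite their variables while asleep.

### B. The origin of the square root

Informally, a deficient separator leaves some component acting as an integrator while the separator sleeps. If both sides move with gain $a$, the loop gain accumulated during one sleep is about $Ra^2$, and it must stay bounded. The next lemma, proved in Appendix A, is the rigorous substitute for this picture.

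For a real polynomial $h(\eta,s)=\sum c_{ij}\eta^is^j$, an integer $e$ and $\eta,s>0$, put

$$\Phi_-(\eta,s)=\max_{i\le e,\ j}|c_{ij}|\eta^is^j,\qquad \Phi_+(\eta,s)=\max_{i>e,\ j}|c_{ij}|\eta^is^j .$$

**Lemma 1.** *Let $h$ have degree at most $M$, with neither $\Phi_-$ nor $\Phi_+$ identically zero. Let $0<\epsilon\le1$ and $H,R'\ge1$. Assume that*

1. *$\lambda\mapsto h(\lambda\eta,\lambda s)$ has no root with $\operatorname{Re}\lambda>0$ whenever $\eta>0$ and $1\le s/\eta\le R'$;*
2. *$\Phi_+(\epsilon,\epsilon)\le H\Phi_-(\epsilon,\epsilon)$;*
3. *$\Phi_-(1/R',1)\le H\Phi_+(1/R',1)$.*

*Then $\epsilon^2R'\le C_MH^2$, where $C_M$ depends only on $M$.*

## IV. A Low-Memory Algorithm

### A. Description

Choose a rooted spanning tree of $G$, and call *hub* any agent that has children. A *port* is a pair $(b,n)$ where $b$ is a hub and $n$ is $b$ or a child of $b$. Agent $n$ owns the ports $(b,n)$, and their number is $\rho_n\in\{1,2\}$. Sums involving $z_{bn}$ run over ports.

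Fix an integer $J\ge1$ and numbers $a,\beta$ with $0<a^{1/J}\le\beta\le1/2$. Define the *leaks*

$$\beta_0=0,\qquad \beta_l=a^{l/J}\quad(1\le l<J),\qquad \beta_J=\beta .$$

| Symbol | Meaning |
|---|---|
| $z_{bn}$ | vector stored by Agent $n$ for the port $(b,n)$ |
| $y_{b0},\dots,y_{bJ}$ | vectors stored by the hub $b$ |
| $y_b=\sum_l y_{bl}$ | consensus value proposed by $b$ |
| $r_b=\sum_n(y_b-z_{bn})$ | imbalance at $b$ |

> **Leaky-hub algorithm.** When Agent $n$ wakes up, it does the following, using the stored values from before the wake-up.
>
> - Compute $x_n=\operatorname{prox}_{g_n/\rho_n}\Big(\dfrac1{\rho_n}\sum_b(2y_b-z_{bn})\Big)$.
> - For each of its ports, set $z_{bn}\leftarrow z_{bn}+a(x_n-y_b)$.
> - If it is a hub, set $y_{nl}\leftarrow(1-\beta_l)y_{nl}-a\,r_n$ for $l=0,\dots,J$.

This is a scheme of the form (2), with at most $J+3$ vectors per agent. If the root is the only hub and $J=1$, the root stores three vectors and every other agent stores one.

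### B. Convergence

**Theorem 2.** *There are $\beta,c>0$, depending only on $N$ and $J$, with the following property. For $R\ge1$, set*

$$a=cR^{-1/2}\ \text{ if there is a single hub},\qquad a=cR^{-\frac12-\frac1{8J-2}}\ \text{ otherwise}.$$

*Then the leaky-hub algorithm is $R$-tolerant. If moreover every $g_n$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then for every law of spread at most $R$,*

$$\tau(p)\le\frac{C}{a\,\min_np_n},$$

*where $C$ depends only on $N,J,\mu,L$.*

The proof is in Appendix C.

### C. Comparison with the lower bound

For a fixed graph and profile, let $\tau^\star(R)$ be the infimum of $\bar\tau$ over all $R$-tolerant schemes.

**Corollary 1.** *The following bounds hold for large $R$, with positive constants $c,C$ independent of $R$.*

1. *On a star whose center has between $3$ and $N-2$ vectors and whose leaves each have at least one,*
$$c\sqrt R\le\tau^\star(R)\le C\sqrt R.$$
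2. *If $G$ has no spanning tree of maximum degree at most $J+4$, and every agent has $J+3$ vectors,*
$$c\sqrt R\le\tau^\star(R)\le CR^{\frac12+\frac1{8J-2}}.$$

*Proof.* The upper bounds follow from Theorem 2, with any spare memory left unused. For the first lower bound, (3) holds with $T$ reduced to the center.

For the second, Win's theorem [12] states that a connected graph has a spanning tree of maximum degree at most $D\ge2$ if $\operatorname{comp}(G-T)\le(D-2)|T|+2$ for all $T$. With $D=J+4$, some $T$ violates this inequality, and it satisfies (3). ∎

On a star, raising the memory of the center from 3 to $N-2$ vectors therefore does not change the order in $R$. With the $N$ vectors that DAPD keeps there, the dependence on $R$ disappears.

## V. Conclusions and Perspectives

The edge variables of DAPD can be replaced by a bounded number of vectors per agent once the spread of the clocks is bounded by $R$. Within the model (2), a deficient memory then costs a factor of at least $\sqrt R$ in speed, and exactly this order on stars. On general graphs with fixed memory, a gap of $1/(8J-2)$ remains in the exponent. The best dependence on $N$, and the effect of several proximal calls per wake-up, are also left open.

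## Appendix

### A. Proof of Lemma 1

The function $\log(\Phi_+/\Phi_-)(e^X,e^Y)$ increases in $X$ with slope at least 1. Its unique zero is

$$X(Y)=\min_{i'>e,\,j'}\ \max_{i\le e,\,j}\ \frac{\log|c_{ij}/c_{i'j'}|-(j'-j)Y}{i'-i},$$

where only nonzero coefficients are used. Hence $U(Y)=X(Y)+Y$ is continuous and piecewise affine. Its slopes and its number of pieces are bounded in terms of $M$.

Hypotheses 2 and 3 give

$$U(\log\epsilon)\ge U_1:=\log(\epsilon^2/H),\qquad U(0)\le U_2:=\log(H/R').$$

We have to bound $U_1-U_2$ from above, so assume that it is positive. On some interval $I\subset[\log\epsilon,0]$, the function $U$ goes from $U_1$ to $U_2$ while staying between them. On $I$ we have $Y-X(Y)=2Y-U(Y)\in[0,\log R']$, so Hypothesis 1 applies at $(e^{X(Y)},e^Y)$. It suffices to bound the length $\ell$ of each affine piece in $I$ on which $U$ strictly decreases.

On such a piece, two monomials $(i,j)$ and $(i',j')$ are both of maximal size, and $j'-j>i'-i\ge1$. Let $(u,v)$ be the primitive integer vector along $(i'-i,j'-j)$. Then $3\le u+v\le M$.

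Take any monomial whose exponent is off the line through these two. The logarithm of its ratio to the maximum is nonpositive and affine on the piece, and its slope is a nonzero multiple of $1/u$. At the midpoint of the piece, this ratio is therefore at most $e^{-\ell/(2M)}$.

At that midpoint, divide $h(\lambda\eta,\lambda s)$ by the maximal size. The result is coefficientwise within $(M+1)e^{-\ell/(2M)}$ of a polynomial $Q(\lambda)$ of degree at most $M$ such that:

- its coefficients lie in $[-1,1]$, and two of them have modulus 1;
- its exponents are congruent modulo an integer between 3 and $M$.

Such a polynomial has a nonzero root, and its nonzero roots are invariant under a rotation of order at least 3. So it has a root with positive real part. These polynomials form a compact set, and by Rouché's theorem the same conclusion holds on a neighborhood of that set. Hypothesis 1 thus bounds $\ell$ in terms of $M$. ∎

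### B. Proof of Theorem 1

Take $\mathcal X=\mathbb R$, $R\ge4$ and $\bar\tau<\infty$. The sign $\lesssim$ hides constants that depend only on $N$ and $M$.

Stack the $A_n$ and the $\Lambda_n$ into matrices $A$ and $\Lambda$, and let $B=\operatorname{diag}(B_n)$. For $s\in\mathbb C^N$, write $[s]=\operatorname{diag}(s_nI_{m_n})$. If $g_n(x)=\kappa_nx^2/2$, the proximal step multiplies by $\sigma_n=1/(1+\gamma_n\kappa_n)$. Define

$$F(\sigma)=\Lambda+B\operatorname{diag}(\sigma)A,\qquad \Delta(s,\sigma)=\det([s]-F(\sigma)).$$

The polynomial $\Delta$ is affine in each $\sigma_n$. Every $\sigma\in[0,1]^N$ comes from an admissible problem, with $\sigma_n=0$ corresponding to the indicator of $\{0\}$. Let $\sigma^\circ$ correspond to the unit problem.

**Step 1: Fixed points.** Consider the linear space

$$\mathcal F=\{(z,x,u):\ \Lambda z+Bx=0,\ \ A_nz=x_n+\gamma_nu_n\text{ for all }n\}.$$

We claim that its projection on $(x,u)$ is $\{x_1=\dots=x_N,\ \sum_nu_n=0\}$.

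If $(z,x,u)\in\mathcal F$, then $z$ is a fixed point with estimates $x$ for the costs $g_n(t)=u_nt+(t-x_n)^2/2$. So the $x_n$ equal the minimizer, and $\sum_nu_n=0$. Conversely, given such a pair $(x,u)$, run the scheme on these costs. Every agent wakes up infinitely often, so the limit $z$ is a fixed point, and $(z,x,u)\in\mathcal F$.

Let $Z_0=\ker A\cap\ker\Lambda$ and $q_0=\dim Z_0$. The claim gives $\dim\mathcal F=N+q_0$, and

$$\operatorname{rank}(\Lambda\ \ B)=M-q_0,\qquad \dim\ker\Lambda=q_0+N-1. \tag{4}$$

For real $\kappa_n\neq-1/\gamma_n$, the kernel of $F(\sigma)$ corresponds to the elements of $\mathcal F$ with $u_n=\kappa_nx_n$. It equals $Z_0$ if $\sum\kappa_n\ne0$, and is larger otherwise.

**Step 2: A zero-free region.** Let $\sigma\in[0,1]^N$ and $v\in\mathbb C^N$. Let $\omega$ be a positive vector of spread at most $R$. Then

$$|v_n|\le\omega_n\text{ for all }n,\quad \sum_n\omega_n<\Big|1+\sum_nv_n\Big|\quad\Longrightarrow\quad\det(I-[v]F(\sigma))\ne0. \tag{5}$$

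To see this, let $P_n$ be the matrix of the update of Agent $n$. Put $p=\omega/\sum\omega_n$ and $\alpha=v/(1+\sum v_n)$. Then $|\alpha_n|\le tp_n$ for some $t<1$. Expanding the power gives

$$\Big|\Big(\sum_n\alpha_nP_n\Big)^k\Big|\le t^k\,\mathbb E|P_{\xi^k}\cdots P_{\xi^1}|.$$

This tends to zero because first moments are bounded. Hence $I-\sum\alpha_nP_n=(I-[v]F)/(1+\sum v_n)$ is invertible.

Taking $v_n=1/(\lambda w_n)$ and $\omega_n=|v_n|$ yields

$$\Delta(\lambda w,\sigma)\ne0\quad\text{if }\operatorname{Re}\lambda>0\text{ and }w>0\text{ has spread at most }R. \tag{6}$$

**Step 3: The terms of lowest degree.** By (4), the matrices $F(\sigma)$ share a left null space of dimension $q_0$. They also share the right null space $Z_0$. Constant changes of basis on the two sides therefore turn $F(\sigma)$ into $\operatorname{diag}(0_{q_0},F'(\sigma))$.

Consequently, $\Delta$ has no term of degree less than $q_0$ in $s$. Its part of degree $q_0$ is a polynomial in $s$ times $\det F'(\sigma)$. This part is nonzero. Indeed, $I+F(\sigma^\circ)/N$ is power bounded, so the zero eigenvalue of $F(\sigma^\circ)$ is semisimple, of multiplicity $q_0$.

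The function $\det F'(\sigma)/\prod\sigma_n$ is a polynomial in $\kappa$, affine in each variable. By Step 1, it vanishes on $\sum\kappa_n=0$, so it is a constant multiple of $\sum\kappa_n$. The lowest part of $\Delta$ is thus $\pi_0(s)D(\sigma)$, where $\pi_0\ne0$ is homogeneous of degree $q_0$ and

$$D(\sigma)=\Big(\prod_n\sigma_n\Big)\sum_n\kappa_n=\sum_n\frac{1-\sigma_n}{\gamma_n}\prod_{n'\ne n}\sigma_{n'} .$$

**Step 4: Selecting a component.** We first remove the factors that do not depend on the costs. Write $\Delta=\varphi(s)\chi(s,\sigma)$, where $\varphi$ is the greatest common divisor of the coefficients of $\Delta$ as a polynomial in $\sigma$.

Let $l_n\le m_n$ be the degree of $\chi$ in $s_n$. Since $\prod s_n^{m_n}$ has coefficient 1 in $\Delta$, we may normalize $\chi$ so that $\prod s_n^{l_n}$ has coefficient 1. The lowest part of $\chi$ in $s$ is $\pi(s)D(\sigma)$, with $\pi\neq0$ homogeneous of degree $q=q_0-\operatorname{ord}_0\varphi$.

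For $C\subset V$, let $\chi_C$ be the coefficient of $\prod_{n\notin C}s_n^{l_n}$ in $\chi$. It divides the principal minor of $[s]-F(\sigma)$ on the blocks of $C$. In particular, it involves only the variables indexed by $C$. Let $\nu(C)$ be its order of vanishing at $(s,\sigma)=0$.

A determinant vanishes to order at least the corank of the matrix. By (4), $\nu(V)\ge q+N-1$.

Take $T$ as in (3), and let $C_1,C_2,\dots$ be the components of $G-T$. The principal minor on $V\setminus T$ is a product of polynomials in disjoint groups of variables, one group per component. The same is then true of its divisor $\chi_{V\setminus T}$. Comparing leading coefficients gives $\chi_{V\setminus T}=\prod_i\chi_{C_i}$. Therefore

$$\sum_i\nu(C_i)\ge q+N-1-\sum_{n\in T}m_n .$$

With (3), this gives

$$\sum_i\big(\nu(C_i)-|C_i|+1\big)\ge q+1 .$$

Choose a monomial of $\pi$ whose coefficient has the largest modulus. Its total degree is $q$. So for some component $C$, its degree $e$ in the variables of $C$ satisfies

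$$e\le\nu(C)-|C|. \tag{7}$$

Fix $n_0\in C$. Let $\sigma^\bullet$ be $\sigma^\circ$ with its entry $n_0$ replaced by 0.

**Step 5: Using the relaxation time.** Put $\epsilon=1-e^{-1/\bar\tau}\in(0,1]$. For $w\in[1,2]^N$, let $p_n=1/(Zw_n)$, where $Z=\sum1/w_n\ge1$. On the unit problem,

$$\mathbb E\,x(z^k)=\operatorname{diag}(\sigma^\circ)\,A\,(I+[p]F(\sigma^\circ))^kz^0 .$$

By the definition of $\bar\tau$, the rational function $A(\zeta-I-[p]F(\sigma^\circ))^{-1}$ has no pole in $|\zeta|>1-\epsilon$. Setting $\zeta=1+\lambda/Z$, we find that for every $\sigma$ the ratio

$$\frac{\chi(\lambda w,\sigma)}{\chi(\lambda w,\sigma^\circ)}=\det\Big(I-\operatorname{diag}(\sigma-\sigma^\circ)\,A\,(\lambda[w]-F(\sigma^\circ))^{-1}B\Big)$$

has no pole in $|\lambda|<\epsilon$. Any root of the denominator in this disc is thus a root of the numerator for all $\sigma$.

The coefficients of $\chi$ in $\sigma$ have no common factor, so their common zeros have codimension at least 2 in $\mathbb C^N$. For $w$ outside a hypersurface, the line $\mathbb Cw$ meets these zeros at most at the origin, and $\pi(w)\ne0$. For such $w$,

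$$\chi(\lambda w,\sigma^\circ)=\lambda^q\pi(w)D(\sigma^\circ)\prod_i(1-\lambda/\lambda_i),\qquad|\lambda_i|\ge\epsilon. \tag{8}$$

By (6), the polynomial $\lambda\mapsto\chi(\lambda w,\sigma)$ has nonnegative coefficients for every $\sigma\in[0,1]^N$. It is affine in $\sigma_{n_0}$. The coefficients of $(1-\sigma^\circ_{n_0})\chi(\lambda w,\sigma^\bullet)$ are therefore at most those of (8). Moreover, $(1-\sigma^\circ_{n_0})D(\sigma^\bullet)=D(\sigma^\circ)/N$.

Denote by $\chi^\bullet_d$ the homogeneous part of degree $d$ of $\chi(\cdot,\sigma^\bullet)$. We have shown that

$$|\chi^\bullet_d(w)|\lesssim\epsilon^{q-d}|\chi^\bullet_q(w)|,$$

and this extends to all $w\in[1,2]^N$ by continuity. Let $\Gamma$ be the largest modulus of a coefficient of $\chi_q^\bullet=D(\sigma^\bullet)\pi$. Norms on polynomials of degree at most $M$ are equivalent, so

$$\text{every coefficient of }\chi^\bullet_d\text{ has modulus}\ \lesssim\epsilon^{q-d}\,\Gamma. \tag{9}$$

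**Step 6: Reduction to two variables.** By the same equivalence of norms, we can choose $w\in[1,2]^N$ at which the part of $\chi^\bullet_q$ of degree $e$ in the variables of $C$ has modulus $\gtrsim\Gamma$. Define $h(\eta,s)$ by substituting $s_n=w_n\eta$ for $n\in C$, and $s_n=w_ns$ for $n\notin C$, in $\chi(\cdot,\sigma^\bullet)$.

We check the hypotheses of Lemma 1 with $R'=R/2$ and $H\lesssim1$. Hypothesis 1 follows from (6). Hypothesis 2 follows from (9) and $|c_{e,q-e}|\gtrsim\Gamma$.

For Hypothesis 3, write $h=\sum_{j\le l}h_j(\eta)s^j$, where $l=\sum_{n\notin C}l_n$. The coefficient $h_l$ is a positive multiple of $\chi_C(w\eta,\sigma^\bullet)$. A monomial of $\chi_C$ that survives at $\sigma_{n_0}=0$ has degree at most $|C|-1$ in $\sigma$. By (7), it has degree at least $e+1$ in the $s_n$. Hence

$$\eta^{e+1}\text{ divides }h_l(\eta). \tag{10}$$

Let $\eta\in[2N/R,4N/R]$. Apply (5) with $v_n=\omega_n=1/(w_n\eta)$ on $C$, and with $|v_n|\le\omega_n=1/(2N)$ off $C$. The spread of $\omega$ is at most $R$. The strict inequality in (5) holds because the weights off $C$ sum to less than $1/2$.

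The choice $v_n=0$ off $C$ shows that $h_l(\eta)\ne0$. The choice $v_n=1/(w_ns)$ shows that all the roots of $h(\eta,\cdot)$ lie in $|s|<2N$. Thus $|h_j(\eta)|\lesssim|h_l(\eta)|$ on the whole interval. Rescaling that interval to $[1,2]$ and comparing norms gives

$$|c_{ij}|(2/R)^i\lesssim\max_{i'}|c_{i'l}|(2/R)^{i'}\quad\text{for all }i,j.$$

By (10), the right-hand side is at most $\Phi_+(2/R,1)$. This is Hypothesis 3.

Lemma 1 now gives $\epsilon\lesssim R^{-1/2}$. For large $R$ we have $\epsilon\le1/2$, and so $1/\bar\tau\le2\epsilon\lesssim R^{-1/2}$. ∎

### C. Proof of Theorem 2

Set $\theta=1$ if there is a single hub, and $\theta=a^{1/(2J)}$ otherwise. With the stated choice of $a$, both $a$ and $a^2R/\theta$ tend to zero with $c$, uniformly in $R\ge1$.

**Step 1: Equilibria.** Put $\delta_{bn}=x_n-y_b$. The optimality condition of the proximal step is

$$u_n:=\sum_b(y_b-z_{bn}-\delta_{bn})\in\partial g_n(x_n). \tag{11}$$

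Call *equilibrium* a state with $\delta=0$, $r=0$ and $y_{bl}=0$ for $l\ge1$. At an equilibrium all the $x_n$ coincide and $\sum u_n=\sum r_b=0$, so they equal a minimizer.

Equilibria exist. Assumption 1 provides a minimizer $x^\star$ and subgradients $u_n^\star\in\partial g_n(x^\star)$ with zero sum. The ports are the edges of a connected bipartite graph between hubs and agents. Hence there are vectors $j_{bn}$ with $\sum_bj_{bn}=u^\star_n$ and $\sum_nj_{bn}=0$. Take $y_{b0}=x^\star$ and $z_{bn}=x^\star-j_{bn}$.

Move any given equilibrium to the origin. This leaves $\delta$ and $r$ unchanged, and replaces $g_n$ by $g_n(x^\star+\cdot)-g_n(x^\star)-\langle u_n^\star,\cdot\rangle$. We may thus assume that $g_n$ and its conjugate $g_n^*$ are nonnegative and vanish at 0.

**Step 2: Energy.** Let

$$\mathcal E=\frac1{2a}\Big(\sum_{b,n}\frac{|z_{bn}|^2}{p_n}+\sum_{b,l}\frac{|y_{bl}|^2}{p_b}\Big).$$

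From (11),

$$0\le\langle x,u\rangle=\sum_b\langle y_b,r_b\rangle-\langle\delta,z\rangle-|\delta|^2,$$

where $z$ now denotes the port variables. Expand one update and use $|\beta_ly_{bl}+ar_b|^2\le\beta_l|y_{bl}|^2+2a^2|r_b|^2$. With $\mathbb E_k$ the expectation given the past, we get

$$\mathbb E_k\mathcal E^{k+1}\le\mathcal E^k-\langle x^k,u^k\rangle-\tfrac12|\delta^k|^2-\sum_{b,l}\frac{\beta_l}{2a}|y_{bl}^k|^2+(J+1)a|r^k|^2. \tag{12}$$

Fix a horizon $K$. For two processes, write $(X,Y)=\mathbb E\sum_{k<K}\langle X^k,Y^k\rangle$ and $\|X\|^2=(X,X)$. Put $S=\mathcal E^0+a\|r\|^2$, which is finite. Summing (12) gives

$$\max_{k\le K}\mathbb E\,\mathcal E^k+(x,u)+\|\delta\|^2+\sum_{b,l}\frac{\beta_l}a\|y_{bl}\|^2\lesssim S. \tag{13}$$

Here $\lesssim$ hides constants that depend only on $N$ and $J$. The main task is to prove $S\le2\mathcal E^0$.

**Step 3: Moving averages.** For $0<\omega\le1/2$ and any process $X$, define

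$$\hat X^0=0,\qquad \hat X^{k+1}=(1-\omega)\hat X^k+\omega X^k,\qquad \check X=X-\hat X .$$

Convexity of the squared norm, and summation by parts, give respectively

$$\|\hat X\|^2+\omega^{-1}\mathbb E|\hat X^K|^2\le\|X\|^2, \tag{14}$$

$$(Y,\check X)=\omega^{-1}\mathbb E\langle\hat Y^K,\hat X^K\rangle+\big(\check Y,(1-\omega)\check X-\hat X\big). \tag{15}$$

**Lemma 2.** *Let $Y^{k+1}=Y^k+\mathbf 1_{\{\xi^{k+1}=n\}}W^k$, with $Y^0$ deterministic and $W^k$ determined by the past. Put $f=\omega/p_n$ and*

$$\mathcal N(Y)=p_n^{-1}\max_{k\le K}\mathbb E|Y^k|^2+\|W\|^2.$$

*Then:*

1. $f\|\check Y\|^2\le|Y^0|^2/p_n+(1+1/f)\|W\|^2$;
2. $f\|\check Y\|^2\le(W,\check Y)+\mathcal N(Y)$;
3. $\hat W=f(\check Y+E)$ *for a process $E$ with* $f\|E\|^2\le\mathcal N(Y)$;
4. $-(Y,\check W)\le2f\|\check Y\|^2+3\mathcal N(Y)$.

*Proof.* Since $\check Y^{k+1}=(1-\omega)\check Y^k+Y^{k+1}-Y^k$, we have

$$\mathbb E_k|\check Y^{k+1}|^2=(1-\omega)^2|\check Y^k|^2+2(1-\omega)p_n\langle\check Y^k,W^k\rangle+p_n|W^k|^2 .$$

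Summing and dividing by $2(1-\omega)p_n$ gives Item 2. Bounding the cross term by $\omega(1-\omega)|\check Y^k|^2+p_n^2|W^k|^2/\omega$ before summing gives Item 1.

The process $E=\hat W/f-\check Y$ satisfies $E^0=-Y^0$ and

$$E^{k+1}=(1-\omega)E^k+(p_n-\mathbf 1_{\{\xi^{k+1}=n\}})W^k.$$

The last term is conditionally centered. Hence $f\|E\|^2+\mathbb E|E^K|^2/p_n\le\mathcal N(Y)$, which gives Item 3.

Summing the expected increments of $|Y|^2$, $|\hat Y|^2$ and $\langle\hat Y,E\rangle$ gives respectively

$$-(Y,W)\le\tfrac12\mathcal N(Y),\qquad f(Y,\check Y)\le f\|\check Y\|^2+\frac{\mathbb E|\hat Y^K|^2}{2p_n},$$

$$f(Y,E)=(2-\omega)f(\check Y,E)-\frac{\mathbb E\langle\hat Y^K,E^K\rangle}{p_n}.$$

The three left-hand sides add up to $-(Y,\check W)$. Item 4 follows from Young's inequality and $\mathbb E|\hat Y^K|^2/p_n\le\mathcal N(Y)$. ∎

The lemma applies to $z_{bn}$ with $W=a\delta_{bn}$, and to $y_{bl}$ with $W=-\beta_ly_{bl}-ar_b$. By (13), every stored vector satisfies $\mathcal N(Y)\lesssim aS$.

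Now fix a hub $o$ and take $\omega=\beta p_o$. We bound $\hat r_o$ and $\check r_o$ separately.

**Step 4: The slow part of $r_o$.** Apply Item 3 to $y_{oJ}$, for which $f=\beta$. It reads $-a\hat r_o=\beta(y_{oJ}+E)$. By (13),

$$a\|\hat r_o\|^2\le C_1\beta S, \tag{16}$$

where $C_1$ depends only on $N$ and $J$. From here on, hidden constants may also depend on $\beta$.

**Step 5: The fast part of the hub variables.** Item 1 and (13) give

$$\|\check y_{ol}\|^2+\omega^{-1}\mathbb E|\hat y_{ol}^K|^2\lesssim aS\quad\text{for all }l. \tag{17}$$

If a hub $b$ has parent $b'$, then $y_b-y_{b'}=\delta_{b'b}-\delta_{bb}$. So each $y_b-y_o$ is a signed sum of entries of $\delta$. By (14),

$$\|\check y_b\|^2+\omega^{-1}\mathbb E|\hat y_b^K|^2\lesssim S\quad\text{for every hub }b. \tag{18}$$

We claim that, with $f=\omega/p_b$,

$$f\|\check y_{bl}\|^2\lesssim aS/\theta\quad\text{for all }b,l. \tag{19}$$

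For a single hub this follows from (17). Otherwise there are three cases.

- *Case $f\ge\theta$.* Item 1 gives (19) directly.

- *Case $a/\theta\le f<\theta$.* Since $a=\theta^{2J}$ and $\beta_j=\theta^{2j}$ for $1\le j<J$, one of these leaks satisfies $\theta f\le\beta_j\le f/\theta$. If $\beta_l\ge\beta_j$, then (13) gives $f\|\check y_{bl}\|^2\lesssim faS/\beta_l\le aS/\theta$. If $\beta_l<\beta_j$, consider $Y=y_{bl}-y_{bj}$. Its increment is $W=\beta_jy_{bj}-\beta_ly_{bl}$, in which $r_b$ has canceled, so $\|W\|^2\lesssim\beta_jaS$. Item 1 gives $f\|\check Y\|^2\lesssim(1+\beta_j/f)aS\lesssim aS/\theta$. Adding the bound for $y_{bj}$ proves (19).

- *Case $f<a/\theta$.* For $l\ge1$ we have $\beta_l\ge a$, so $\|y_{bl}\|^2\lesssim S$. By (18), $\|\check y_{b0}\|^2\lesssim S$ as well. Multiplying by $f$ proves (19).

**Step 6: The fast part of $r_o$.** We have $x_n\in\partial g_n^*(u_n)$. Using the convexity of $g_n^*$ twice,

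$$\langle x_n^k,\check u_n^k\rangle\ge g_n^*(u_n^k)-g_n^*(\hat u_n^k)\ge\omega^{-1}\big(g_n^*(\hat u_n^{k+1})-g_n^*(\hat u_n^k)\big).$$

All these values are finite, and $g_n^*\ge0=g_n^*(\hat u_n^0)$. Thus $(x,\check u)\ge0$. By (11), this inequality reads

$$(\delta,\check z)\le\sum_b(y_b,\check r_b)+\sum_{b,n}\Big((\delta_{bn},\check y_b-\check\delta_{bn})-(y_b,\check\delta_{bn})\Big).$$

The second sum is $\lesssim S$ by (13), (14), (15) and (18). For the first, take $W=-\beta_ly_{bl}-ar_b$. Item 4, (13) and (19) give

$$a(y_{bl},\check r_b)=-(y_{bl},\check W)-\beta_l(y_{bl},\check y_{bl})\lesssim aS/\theta .$$

Hence $(\delta,\check z)\lesssim S/\theta$. Item 2, summed over the ports, now gives

$$\sum_{b,n}\frac\omega{p_n}\|\check z_{bn}\|^2\lesssim aS/\theta .$$

The spread enters only here: $\omega/p_n\ge\beta/R$, so $\|\check z\|^2\lesssim aRS/\theta$. Since $\check r_o=\sum_n(\check y_o-\check z_{on})$, we obtain with (17)

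$$a\|\check r_o\|^2\le C_2\,\frac{a^2R}{\theta}\,S, \tag{20}$$

where $C_2$ depends only on $N$, $J$ and $\beta$.

**Step 7: Convergence.** Summing (16) and (20) over the hubs gives

$$a\|r\|^2\le2N\big(C_1\beta+C_2\,a^2R/\theta\big)S.$$

Choose $\beta$, and then $c$, so small that $a^{1/J}\le\beta$ and the right-hand side is at most $S/2$. Then $S\le2\mathcal E^0$ for every horizon.

By (13), the state has bounded second moments. Moreover, $\delta$, $r$ and the $y_{bl}$ with $l\ge1$ are square summable in expectation, so they tend to zero almost surely. By (12),

$$\mathcal E^k+(J+1)a\,\mathbb E_k\sum_{i\ge k}|r^i|^2$$

is a nonnegative supermartingale. Its second term tends to zero almost surely, so $\mathcal E^k$ converges almost surely.

We conclude as in [1], [7], [8]. Apply the above to a countable dense set of equilibria. Almost surely, the weighted distance from the state to every equilibrium then converges. The trajectory is bounded, and its cluster points are equilibria by continuity. The distance to such a cluster point must tend to zero. The scheme is therefore $R$-tolerant.

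**Step 8: The rate.** Assume that the costs are smooth and strongly convex, and let constants depend also on $\mu$ and $L$. Call a process $X$ *controlled* if $\|X\|^2\lesssim\mathcal E^0$, uniformly in $K$.

We have $\langle x,u\rangle\ge\mu|x|^2$ and $|u|\le L|x|$. By (13), the processes $x$, $u$, $\delta$ and the $y_{bl}$ with $l\ge1$ are controlled. So are $y_b=x_b-\delta_{bb}$, $y_{b0}$ and $ar$.

We treat the ports from the leaves upward. The port of a leaf is controlled by (11). Suppose that the ports $(b,n)$ of all the children of a hub $b$ are controlled. Then $r_b+z_{bb}$ is controlled, and

$$\frac{\mathbb E_k\langle y_{b0}^{k+1},z_{bb}^{k+1}\rangle-\langle y_{b0}^k,z_{bb}^k\rangle}{ap_b}=|z_{bb}^k|^2-\langle r_b^k+z_{bb}^k,z_{bb}^k\rangle+\langle y_{b0}^k-ar_b^k,\delta_{bb}^k\rangle .$$

Since $|\langle y_{b0},z_{bb}\rangle|/(ap_b)\le\mathcal E$, summation and Young's inequality show that $z_{bb}$ is controlled. By (11), so is the other port of $b$, if it has one.

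All the stored vectors are thus controlled. Let $\mathcal V=\sum_{k\ge0}\mathbb E\,\mathcal E^k$, viewed as a function of the initial state. We have proved that

$$\mathcal E\le\mathcal V\le\frac{C_3}{a\min_np_n}\,\mathcal E,$$

with $C_3$ depending only on $N,J,\mu,L$. By the Markov property,

$$\mathbb E_k\mathcal V^{k+1}=\mathcal V^k-\mathcal E^k\le\Big(1-\frac{a\min_np_n}{C_3}\Big)\mathcal V^k .$$

The estimates are Lipschitz functions of the state, so $\tau(p)\le2C_3/(a\min_np_n)$. ∎
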